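\documentclass{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rmq}{Remark}

\newcommand{\risk}{\mathcal{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\kl}{kl}

\title{The Price of Convexity in Adversarial Classification}
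\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convex surrogate losses are not consistent for the adversarial $0/1$ loss, and yet robust classifiers are almost always trained with them. This paper is about the resulting question:
\begin{center}
\emph{How much robustness is lost by training with a convex surrogate?}
\end{center}
We answer it for any number $K$ of classes. We show that the worst-case behavior of a convex surrogate over all distributions is given exactly by a finite-dimensional calibration problem. For the cross-entropy this yields the optimal surrogate risk bound. In particular, every minimizing sequence ends with at most twice the adversarial Bayes risk. With a fixed decision rule, no convex surrogate has a smaller factor. If the rule may be fitted to the distribution after training, then for every finite target loss the best factor equals the largest advantage of randomized over deterministic classifiers. For the $0/1$ loss this factor is $2-2/K$, so fitting the rule can restore consistency for two classes and for no larger number.
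\end{abstract}

\section{Introduction}

Adversarial training \citep{madry} minimizes the expected worst-case value of a surrogate loss, usually the cross-entropy, over a ball around each input. The quantity of interest is a different one, the adversarial $0/1$ risk. Without an adversary, this substitution is justified by the theory of \emph{consistency}. That theory reduces the comparison of two risks to a pointwise problem, called \emph{calibration}, and solves it sharply \citep{zhang,bjm,steinwart}.

\citet{meunier} asked whether surrogates remain valid proxies under attack. They observed that the classical reduction no longer applies, and proved that no convex margin loss is adversarially consistent. For two classes, much has been settled since. \citet{fnw} characterized the consistent margin losses, \citet{frank25} proved surrogate risk bounds, and \citet{li} showed that convex losses become consistent once the decision threshold is tuned.

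These results use the fact that, with two classes, deterministic classifiers achieve the value of the game against the adversary. This fails with three classes, and \citet{frank25} lists multiclass surrogate risk bounds as an open problem. To our knowledge, it was not known whether multiclass adversarial training with the cross-entropy comes within any constant factor of the optimal adversarial risk, or whether another convex loss with a tuned decision rule could reach it.

\textbf{Objective \& Contributions.}
Our objective is to determine exactly what convex surrogates guarantee. Let $\risk$ be the adversarial $0/1$ risk of a trained model, $\risk^\star$ the optimal value of that risk, and $\Delta$ the excess adversarial surrogate risk. Section~\ref{sec:notions} introduces a new calibration problem, in which the attack balls of different classes share a point but do not coincide. In Section~\ref{sec:fixed} we prove that, for every convex surrogate, bounded target loss and decision rule, this problem gives the exact worst case over all distributions (Theorem~\ref{thm:local}). We then solve it for symmetric losses (Theorem~\ref{thm:transform}). For the cross-entropy the solution is
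\[
\risk\cdot\kl\Big(\frac{\risk^\star}{\risk}\,\Big\|\,\frac12\Big)\le\Delta\qquad\text{whenever }\risk>2\risk^\star ,
\]
where $\kl$ is the binary relative entropy. This bound depends neither on $K$ nor on the input space, and it cannot be improved at any pair of values $(\risk,\risk^\star)$. The factor $2$ is optimal among convex surrogates, and standard calibration does not imply it: the exponential loss has factor exactly $K$. In Section~\ref{sec:fitted} the decision rule may depend on the distribution. We prove that the best factor of a convex surrogate is then the worst-case ratio between the optimal deterministic and randomized risks (Theorem~\ref{thm:price}). For the $0/1$ loss it is $2-2/K$, and a hinge loss with one tuned bias attains it (Theorem~\ref{thm:zeroone}). A polynomial-time method with a smaller factor, convex or not, would approximate vertex cover within a factor below $2$.

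\section{Notions of Convexity, Calibration and Consistency}
\label{sec:notions}

The input space $\XX$ is a Polish metric space, the label space is $\YY=\{1,\dots,K\}$ with $K\ge2$, and $B_\varepsilon(x)$ is the closed ball of a fixed radius $\varepsilon>0$. All upper bounds on risks hold in this generality. \emph{For equalities, equivalences and counterexamples, $\XX$ is $\RR^d$ with any fixed $d\ge2$ and any fixed norm}, unless another space is specified. We write $\Sigma$ for the probability simplex of $\RR^K$, $\be_1,\dots,\be_K$ for its vertices and $\one$ for the all-ones vector. Vectors are compared coordinatewise.

\subsection{Notations and Preliminaries}

\begin{defn}[Loss and adversarial risk]
A loss on a measurable space $\UU$ is a measurable map $L:\UU\to\RR_+^K$, where $L_y(u)$ is the cost of predicting $u$ when the label is $y$. For a Borel distribution $\PP$ on $\XX\times\YY$ and a measurable $f:\XX\to\UU$, let
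\[
L_\varepsilon(x,y,f)=\sup_{x'\in B_\varepsilon(x)}L_y(f(x')),\qquad \risk_L(f)=\EE_{\PP}\big[L_\varepsilon(x,y,f)\big].
\]
We write $\risk_L^\star=\inf_f\risk_L(f)$ and $\Delta_L(f)=\risk_L(f)-\risk_L^\star$. A sequence $(f_n)$ is \emph{minimizing} if $\Delta_L(f_n)\to0$.
\end{defn}

The sets $\{x:L_\varepsilon(x,y,f)>s\}$ are projections of Borel sets. They are therefore universally measurable, and the risk is well defined. To each loss we attach
\[
S_L=\{r\in\RR^K: r\ge L(u)\text{ for some }u\in\UU\},\qquad H_L(\mu)=\inf_{u\in\UU}\ip{\mu}{L(u)}\quad(\mu\in\RR_+^K).
\]

\begin{defn}[Convex loss]
A loss $L$ is \emph{convex} if the closure $\overline{S_L}$ is convex.
\end{defn}

This holds whenever $\UU$ is a convex set, of any dimension, and each $L_y$ is a convex function. It is invariant under reparametrization, so it also covers, for instance, the binary sigmoid loss.

A \emph{target} is a loss $\ell:\cA\to[0,1]^K$, and a \emph{link}, or decision rule, is a measurable map $\pi:\UU\to\cA$. The main target is the $0/1$ loss, for which $\cA=\YY$, $\ell_y(a)=\one_{a\ne y}$ and $H_\ell(\eta)=1-\max_y\eta_y$ on $\Sigma$. For this target we write $\risk$ and $\risk^\star$. When $f$ takes values in $\RR^K$, $\risk(f)$ is the risk of $\arg\max f$, under any fixed measurable rule for ties.

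\begin{defn}[$\kappa$-consistency]
The pair $(L,\pi)$ is \emph{$\kappa$-consistent} for $\ell$ if, for every $\PP$, every minimizing sequence of $L$ satisfies $\limsup_n\risk_\ell(\pi\circ f_n)\le\kappa\,\risk_\ell^\star$.
\end{defn}

Adversarial consistency is the case $\kappa=1$.

\subsection{Existing Results in the Binary Setting}

Let $K=2$ and $L(u)=(\phi(u_1-u_2),\phi(u_2-u_1))$. Without an adversary, a convex $\phi$ with $\phi'(0)<0$ satisfies $\psi(\risk(f)-\risk^\star)\le\Delta_L(f)$, where $\psi(\theta)=\phi(0)-H_L(\frac{1+\theta}2,\frac{1-\theta}2)$ \citep{bjm}. With an adversary, a continuous nonincreasing $\phi$ that tends to $0$ is consistent if and only if $H_L(\frac12,\frac12)<\phi(0)$. Necessity is due to \citet{meunier} and sufficiency to \citet{fnw}. Convex functions violate this condition. Nevertheless, for the logistic loss, \citet{li} proved that $\inf_{b\in\RR}\risk(f+b\be_1)\le\risk^\star+O(\sqrt{\Delta_L(f)})$. Our proofs do not use these results.

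\subsection{Calibration on Flowers}

The usual calibration problem puts all labels at one input, so that all classes have the same attack ball. We give each class its own ball.

\begin{lemma}
\label{lem:flower}
For every $n$, there are $x_1,\dots,x_n\in\RR^d$ such that the balls $B_\varepsilon(x_i)$ have a common point and each of them contains infinitely many \emph{private} points, that is, points of no other ball.
\end{lemma}

The proof is in Appendix~\ref{app:local}. A \emph{flower} is a finite measure with one labelled atom at each such $x_i$. If $\mu_y$ is its total mass on label $y$, then its optimal risk for any loss $L$ is $H_L(\mu)$: the common point gives the lower bound and constant functions give the upper bound. For a sum of flowers translated far apart, the optimal risks add.

On a flower, a predictor can misbehave at private points without raising its surrogate risk. The next definition measures the damage.

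\begin{defn}[Calibration functions]
Given $L$, $\pi$ and $\ell$, let $t_y(s)=\sup\{\ell_y(\pi(u)):L_y(u)\le s\}$, with $\sup\emptyset=0$. For $\eta\in\Sigma$ and $r\in S_L$, let
\[
\cC(\eta,r)=\sum_{y}\eta_y\,t_y(r_y),\qquad \cD(\eta,r)=\ip{\eta}{r}-H_L(\eta).
\]
The pair $(L,\pi)$ is \emph{$\kappa$-calibrated on flowers} if, for every $\eta\in\Sigma$ and every sequence $(r^n)$ in $S_L$,
\[
\cD(\eta,r^n)\to0\implies\limsup_n\cC(\eta,r^n)\le\kappa H_\ell(\eta).
\]
\end{defn}

This definition involves neither $\XX$ nor $\varepsilon$.

\section{Solving Consistency for Convex Surrogates}
\label{sec:fixed}

In this section the link is fixed before the distribution. We first reduce consistency to calibration on flowers, and then draw the negative and the positive consequences.

\subsection{Necessary and Sufficient Conditions}

\begin{thm}[Reduction to flowers]
\label{thm:local}
Let $L$ be a convex loss, $\ell$ a target, $\pi$ a link and $\kappa\ge0$. For every $\lambda>0$,
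\begin{equation}
\label{eq:local}
\sup_{\PP,\,f}\Big[\risk_\ell(\pi\circ f)-\kappa\risk_\ell^\star-\lambda\Delta_L(f)\Big]
=\sup_{\eta\in\Sigma,\ r\in S_L}\Big[\cC(\eta,r)-\kappa H_\ell(\eta)-\lambda\cD(\eta,r)\Big],
\end{equation}
and the inequality $\le$ holds on every Polish metric space. Moreover, the following are equivalent:
\begin{enumerate}
\item[(i)] $(L,\pi)$ is $\kappa$-consistent;
\item[(ii)] $(L,\pi)$ is $\kappa$-calibrated on flowers;
\item[(iii)] for every $\xi>0$ there is $\lambda>0$ such that $\risk_\ell(\pi\circ f)\le\kappa\risk^\star_\ell+\lambda\Delta_L(f)+\xi$ for all $\PP$ and $f$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:local}. It needs no optimal attack and no optimal classifier. By separation, an inequality on flowers yields a pointwise rule that merges $f$ with any competing classifier. If $\pi\circ f$ is much worse than the competitor, then the merged predictor has a smaller surrogate risk than $f$.

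\begin{rmq}[Convexity is needed]
Let $K=3$ and let $\UU$ consist of the singletons and pairs of labels. Set $L_y(u)=1$ if $y\notin u$, $L_y(\{y\})=0$, and $L_y(u)=0.6$ for pairs containing $y$. Let $\pi$ send $\{i\}$ and $\{i,i+1\}$ to $i$, modulo $3$. Pairs are strictly suboptimal for every $\eta$, so (ii) holds for the $0/1$ loss with $\kappa=1$. Now take three mutually tangent Euclidean discs of radius $\varepsilon$, with atoms of distinct labels and equal masses at their centers. Predict $\{i,i+1\}$ on disc $i$, except at its contact with disc $i-1$. This has surrogate risk $0.6$, which is optimal, since loss $0$ on one disc forces loss $1$ on the others. Its $0/1$ risk is $1$, whereas $\risk^\star=2/3$.
\end{rmq}

\subsection{Negative results}

For the rest of this section the target is the $0/1$ loss. The first result extends the obstruction of \citet{meunier} from margin losses to all convex losses and all links.

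\begin{prop}
\label{prop:two}
For every convex loss $L$ and every link $\pi$, there are a distribution with $\risk^\star\le\frac12$ and a minimizing sequence with $\risk(\pi\circ f_n)=1$ for all $n$. Hence $(L,\pi)$ is not $\kappa$-consistent for any $\kappa<2$.
\end{prop}

Consider the cross-entropy $L_y(u)=\log\sum_j\exp(u_j-u_y)$. With two classes its failure comes from scores that are nearly tied, and its exact minimizers give optimal classifiers \citep{li}. With three classes, it can happen that every minimizing sequence fails.

\begin{prop}
\label{prop:example}
Let $K\ge3$ and $0<\delta<\frac18$. There is a distribution with four atoms and $\risk^\star=\frac12+\delta$ on which every minimizing sequence of the cross-entropy has $\risk(f_n)=1-\delta$ for all large $n$.
\end{prop}

Both propositions are proved in Appendix~\ref{app:negative}.

\subsection{Positive results}

\begin{defn}[Regular loss]
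A loss $L$ on $\RR^K$ is \emph{regular} if each $L_y$ is a convex function, $L$ commutes with permutations of the coordinates, and
\[
\tau:=\inf\{L_1(u):u_1\le u_2\}>\inf_u L_1(u).
\]
\end{defn}

The last condition only asks that the loss prefer the right answer on noiseless labels. For a regular loss, define
\[
G(\eta)=\inf\{\cD(\eta,r):r\in S_L,\ r\ge\tau\one\}.
\]
This is the excess surrogate risk needed to misclassify every atom of a flower. Let $\Psi_L:\RR_+\to\RR_+$ be the largest convex nonincreasing function such that $\Psi_L(1-\max_y\eta_y)\le G(\eta)$ for all $\eta\in\Sigma$.

\begin{thm}[Exact surrogate risk bound]
\label{thm:transform}
Let $L$ be regular. For all $\PP$ and $f$ with $\risk(f)>0$,
\begin{equation}
\label{eq:transform}
\risk(f)\,\Psi_L\Big(\frac{\risk^\star}{\risk(f)}\Big)\le\Delta_L(f).
\end{equation}
For all $a\ge0$ and $0<b\le1$, the infimum of $\Delta_L(f)$ over the pairs $(\PP,f)$ with $\risk^\star\le a$ and $\risk(f)\ge b$ equals $b\,\Psi_L(a/b)$. Finally, $(L,\arg\max)$ is $\kappa$-consistent if and only if $\kappa\ge\kappa_L$, where
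\[
\frac1{\kappa_L}=\min\Big\{1-\max_y\eta_y:\ \eta\in\Sigma,\ G(\eta)=0\Big\}\in\Big(0,\frac12\Big].
\]
\end{thm}

The proof is in Appendix~\ref{app:transform}. Every regular loss thus approximates the adversarial Bayes risk within a constant factor. For the cross-entropy, the factor is the best one that Proposition~\ref{prop:two} allows.

\begin{coro}[Cross-entropy]
\label{cor:ce}
For the cross-entropy and every $K\ge2$, $\Psi_L(s)=\kl(s\|\frac12)$ on $[0,\frac12]$. Hence $\kappa_L=2$, and for all $\PP$ and all $f$ with finite surrogate risk,
\[
\risk(f)\le2\risk^\star+2\sqrt{\risk^\star\Delta_L(f)}+2\Delta_L(f).
\]
\end{coro}

This does not follow from comparing the two losses pointwise, since the optimal cross-entropy risk can be of order $\risk^\star\log(K/\risk^\star)$ even on a single input.

\begin{coro}[Other losses]
\label{cor:others}
\leavevmode
\begin{enumerate}
\item[(a)] A binary convex margin loss with $\phi'(0)<0$ has $\Psi_L(s)=\psi(1-2s)$ on $[0,\frac12]$.
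\item[(b)] The squared loss $\|u-\be_y\|_2^2$ and the hinge loss $(1-u_y+\max_{j\ne y}u_j)_+$ of \citet{cs} have $\kappa_L=2$.
\item[(c)] For $\alpha>0$, the loss $(\sum_j\exp(u_j-u_y))^\alpha$ has $\kappa_L=1+(K-1)^\alpha$. In particular, the exponential loss, which is the case $\alpha=1$, has $\kappa_L=K$.
\end{enumerate}
\end{coro}

The corollaries are proved in Appendix~\ref{app:coros}. The losses in (c) are all consistent without an adversary, but their adversarial factors are unbounded in $\alpha$ as soon as $K\ge3$.

\section{Fitting the Link to the Distribution}
\label{sec:fitted}

Tuning a threshold repairs convex losses when $K=2$. We now allow every repair of this kind. After training, the link may be chosen arbitrarily, with full knowledge of $\PP$ and $f$, and the adversary then attacks $\pi\circ f$. The quality of $f$ is thus $\inf_\pi\risk_\ell(\pi\circ f)$.

\subsection{The General Case}

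Let $\ell$ be a target on a finite set $\cA$. This covers cost-sensitive classification, top-$k$ prediction and classification with abstention. For a probability vector $p$ on $\cA$, let $\bar\ell(p)=\sum_ap_a\ell(a)$. This convex loss describes a randomized classifier whose draw is hidden from the adversary.

\begin{defn}[Randomization ratio]
A \emph{finite game} consists of finite sets $Z$ and $V$, a probability vector $(w_v)_{v\in V}$ and, for each $v\in V$, a label $y_v$ and a nonempty attack set $N_v\subset Z$. Its value for a loss $L$ on $\UU$ is
\[
\val(L)=\inf_{g:Z\to\UU}\ \sum_{v\in V}w_v\max_{z\in N_v}L_{y_v}(g(z)).
\]
The \emph{randomization ratio} $\rho(\ell)$ is the least $\rho\ge1$ such that $\val(\ell)\le\rho\val(\bar\ell)$ in every finite game.
\end{defn}

Taking a most likely decision at each $z$ shows that $\rho(\ell)\le|\cA|$.

\begin{thm}[The price of convexity is the randomization ratio]
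\label{thm:price}
Let $\ell$ be a target on a finite set.
\begin{enumerate}
\item[(a)] The convex loss $L=\bar\ell$ satisfies $\inf_\pi\risk_\ell(\pi\circ f)\le\rho(\ell)\big(\risk_\ell^\star+\Delta_L(f)\big)$ for all $\PP$ and $f$.
\item[(b)] For every convex loss $L$ and every finite game, there are a finitely supported $\PP$ and a minimizing sequence $(f_n)$ such that
\[
\risk_\ell^\star\le\val(\bar\ell)\qquad\text{and}\qquad\inf_\pi\risk_\ell(\pi\circ f_n)\ge\val(\ell)\quad\text{for all }n.
\]
\end{enumerate}
Hence $\rho(\ell)$ is the best factor of a convex surrogate with a fitted link. In particular, a consistent one exists if and only if randomization helps in no finite game.
\end{thm}

The proof is in Appendix~\ref{app:price}. The game in (b) need not be realizable by balls of $\RR^d$. We cut it into flowers along an attack that is optimal for the surrogate. The optimal surrogate risk does not change, and the optimal target risk drops at least to the randomized value. A link, which sees only the values of $f_n$, still has to solve the original game. The obstruction therefore appears in the plane, for every norm.

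\subsection{The Case of the $0/1$ Loss}

\begin{thm}
\label{thm:zeroone}
For the $0/1$ loss, the best factor of a convex surrogate with a fitted link is $2-2/K$. More precisely:
\begin{enumerate}
\item[(a)] For every convex loss, there are a distribution with $\risk^\star\le\frac12$ and a minimizing sequence such that $\risk(\pi\circ f_n)\ge1-\frac1K$ for all $n$ and all links $\pi$.
\item[(b)] The Crammer--Singer hinge loss $L$ satisfies, for all $\PP$ and $f$,
\[
\inf_{k\in\YY,\ b\in[0,1]}\risk(f+b\be_k)\le\Big(2-\frac2K\Big)\risk^\star+\Big(1-\frac1K\Big)\Delta_L(f).
\]
\item[(c)] Let $\ell$ be the $0/1$ loss with an added option to abstain at cost $\frac12$. For every $K$, the same hinge loss satisfies $\inf_\pi\risk_\ell(\pi\circ f)\le\risk_\ell^\star+\frac12\Delta_L(f)$.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:zeroone}. In (a), a robust accuracy of $\frac12$ is achievable, but no link extracts more than the chance level $\frac1K$ from the trained scores. So the consistency theorem of \citet{li} has no analogue for $K\ge3$, whatever the convex loss. Part (c) shows that the answer depends on the target, and not only on the number of classes.

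\paragraph{Beyond convex surrogates.}
A reduction from vertex cover shows that efficient methods face the same limit.

\begin{prop}
\label{prop:hard}
Let $K\ge3$ and $0<\delta<1$. Consider algorithms that receive finitely many labelled points of $\mathbb{Z}^d$, with $d$ part of the input, and return a classifier $h$ that can be evaluated in polynomial time. Suppose that one of them runs in polynomial time and always achieves $\risk(h)\le(2-\frac2K-\delta)\risk^\star$ for the empirical distribution, the maximum norm and $\varepsilon=1$. Then minimum vertex cover can be approximated in polynomial time within a constant factor smaller than $2$.
\end{prop}

The proof is in Appendix~\ref{app:hard}. Such an approximation is NP-hard under the Unique Games Conjecture \citep{kr}, and a recent preprint removes that assumption \citep{openai}.

\section{Related Work and Discussions}

\paragraph{Binary consistency.}
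The closest results are those of \citet{meunier}, \citet{fnw}, \citet{li} and \citet{frank24,frank25}. For convex losses with a fixed threshold, \citet{frank24} ties consistency on a given distribution to uniqueness of the adversarial Bayes classifier, and the bounds of \citet{frank25} depend on the law of an optimal attack. Theorem~\ref{thm:transform} depends on the distribution only through $\risk^\star$ and holds for every $K$.

\paragraph{Restricted classes.}
\citet{bao} and \citet{awasthi21,awasthi22} study calibration and consistency within a class $\cH$. Their results for convex adversarial losses are mainly negative, and they concern the factor $\kappa=1$. We work with population risks over all measurable functions, and do not address sampling or the optimization of neural networks. Appendix~\ref{app:class} extends the cross-entropy bound to every class of probabilistic predictors that is closed under mixtures.

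\paragraph{Duality and randomization.}
The optimal randomized multiclass risk is a fractional packing problem \citep{feige,dai} and a multimarginal transport problem \citep{gjk}. \citet{gg} extend this duality to convex losses and build optimal predictors pointwise from dual potentials. Our separation step is related to their construction, and identity~\eqref{eq:dual} below is a finite case of such duality. Their subject is the optimal surrogate risk, whereas ours is the target risk of near-minimizers.

The value $\rho=2-2/K$ for the $0/1$ loss is not new. It is the integrality gap of vertex cover in $K$-colorable graphs \citep{hochbaum}. In adversarial classification, the complete-graph example is due to \citet{heredia}, and the matching bound to \citet{zzyh}, who round with a random class and a random threshold. We use that example and that rounding in Theorem~\ref{thm:zeroone}. What we add is that this ratio is the exact limit of all convex surrogates. The consistency of the Crammer--Singer loss for abstention without an adversary is due to \citet{rta}.

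\section{Conclusion}

For convex surrogates, adversarial consistency reduces to a finite-dimensional problem, once single inputs are replaced by flowers. The reduction gives exact surrogate risk bounds for any number of classes. It shows that adversarial training with the cross-entropy loses at most a factor $2$, which is optimal for a fixed link, and that other standard losses can lose much more. With a fitted link, the price of convexity is the randomization ratio of the target. A natural next step is to describe explicitly the targets for which this ratio equals $1$.

\appendix
\section*{Appendix}

\section{Proofs of Lemma~\ref{lem:flower} and Theorem~\ref{thm:local}}
\label{app:local}

\begin{proof}[Proof of Lemma~\ref{lem:flower}]
Let $z$ be a point of $B_\varepsilon(0)$ with the largest Euclidean norm. Choose $v\ne0$ orthogonal to $z$ with $\|v\|\le\varepsilon/n$, and set $x_i=iv$. Every ball contains $0$. The point $x_i+z$ lies in $B_\varepsilon(x_i)$. It lies in no other ball, because $\|z+(i-j)v\|_2>\|z\|_2$ for $j\ne i$. Since the balls are closed, $x_i+sz$ is private for all $s<1$ close to $1$.
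\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
\textbf{Step 1: the inequality $\le$.}
The set $\overline{S_L}$ is closed, convex and stable under adding nonnegative vectors. By separation,
\begin{equation}
\label{eq:sep}
\overline{S_L}=\{w\in\RR^K:\ip{\eta}{w}\ge H_L(\eta)\text{ for all }\eta\in\Sigma\}.
\end{equation}
Let $c$ be the right-hand side of \eqref{eq:local}, which is finite. For $s\ge0$ define
\[
m_y(s)=\inf_{s'\ge s}\Big(s'-\frac{t_y(s')}{\lambda}\Big).
\]
Each $m_y$ is finite and nondecreasing, and $m_y(s)\le s-t_y(s)/\lambda$. Let $r\in S_L$ and $\eta\in\Sigma$. Every $r'\ge r$ belongs to $S_L$, so the definition of $c$ gives
\begin{equation}
\label{eq:m}
\sum_y\eta_ym_y(r_y)=\inf_{r'\ge r}\Big[\ip{\eta}{r'}-\frac{\cC(\eta,r')}{\lambda}\Big]\ge H_L(\eta)-\frac{\kappa H_\ell(\eta)+c}{\lambda}.
\end{equation}

Fix $\PP$, a function $f$ with $\risk_L(f)<\infty$, and a measurable $h:\XX\to\cA$. Define a Borel map $w:\XX\to\RR^K$ by
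\[
w_y(x)=m_y\big(L_y(f(x))\big)+\frac{\kappa\,\ell_y(h(x))+c}{\lambda}.
\]
Since $\ip{\eta}{\ell(h(x))}\ge H_\ell(\eta)$, relations \eqref{eq:sep} and \eqref{eq:m} show that $w(x)\in\overline{S_L}$ for every $x$.

Let $\xi>0$, and choose $u_1,u_2,\dots\in\UU$ such that the vectors $L(u_n)$ are dense in $L(\UU)$. For each $x$ there is an $n$ with $L(u_n)\le w(x)+\xi\one$. Set $g(x)=u_n$ for the least such $n$. Then $g$ is measurable. As $m_y$ is nondecreasing, we have $\PP$-almost surely
\begin{align*}
L_\varepsilon(x,y,g)&\le m_y\big(L_\varepsilon(x,y,f)\big)+\frac{\kappa\,\ell_\varepsilon(x,y,h)+c}{\lambda}+\xi\\
&\le L_\varepsilon(x,y,f)+\frac{\kappa\,\ell_\varepsilon(x,y,h)+c-t_y\big(L_\varepsilon(x,y,f)\big)}{\lambda}+\xi .
\end{align*}
By the definition of $t_y$, we have $t_y(L_\varepsilon(x,y,f))\ge\ell_\varepsilon(x,y,\pi\circ f)$. Taking expectations,
\[
\risk_L^\star\le\risk_L(g)\le\risk_L(f)+\frac{\kappa\risk_\ell(h)+c-\risk_\ell(\pi\circ f)}{\lambda}+\xi .
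\]
Let $\xi\to0$ and take the infimum over $h$. This gives $\risk_\ell(\pi\circ f)\le\kappa\risk_\ell^\star+\lambda\Delta_L(f)+c$.

\medskip
\textbf{Step 2: the inequality $\ge$.}
Let $\eta\in\Sigma$, $r\in S_L$ and $\xi>0$. Let $\PP_\eta$ be a flower with $K$ atoms, where atom $y$ has label $y$ and mass $\eta_y$. Choose $u_0$ with $L(u_0)\le r$. For each $y$ choose $u_y$ with $L_y(u_y)\le r_y$ and $\ell_y(\pi(u_y))\ge t_y(r_y)-\xi$. Let $f$ equal $u_y$ at one private point of ball $y$, for each $y$, and $u_0$ elsewhere. Then
\begin{equation}
\label{eq:realize}
\risk_\ell^\star=H_\ell(\eta),\qquad\Delta_L(f)\le\cD(\eta,r),\qquad\risk_\ell(\pi\circ f)\ge\cC(\eta,r)-\xi .
\end{equation}
This proves \eqref{eq:local}. For the $0/1$ loss the suprema $t_y(r_y)$ are attained, so one may take $\xi=0$.

\medskip
\textbf{Step 3: the equivalences.}
Clearly (iii) implies (i). Since $\PP_\eta$ does not depend on $r$, applying \eqref{eq:realize} with $r^n$ and $\xi=1/n$ shows that (i) implies (ii).

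Suppose that (iii) fails for some $\xi>0$. By Step~1 with $\lambda=n$, there are $\eta^n\in\Sigma$ and $r^n\in S_L$ with
\[
\cC(\eta^n,r^n)>\kappa H_\ell(\eta^n)+n\,\cD(\eta^n,r^n)+\xi .
\]
Thus $\cD(\eta^n,r^n)\le1/n$. Along a subsequence, $\eta^n\to\eta$. The numbers $\ip{\eta^n}{r^n}$ are bounded and $r^n\ge0$, so $(r^n_y)_n$ is bounded whenever $\eta_y>0$. The function $H_L$ is an infimum of linear functions, hence upper semicontinuous. Therefore
\[
\ip{\eta}{r^n}\le\ip{\eta^n}{r^n}+o(1)\le H_L(\eta^n)+o(1)\le H_L(\eta)+o(1),
\]
and $\cD(\eta,r^n)\to0$. The functions $\cC(\cdot,r)$ and $H_\ell$ are $1$-Lipschitz for $\|\cdot\|_1$. Hence $\liminf_n\cC(\eta,r^n)\ge\kappa H_\ell(\eta)+\xi$, and (ii) fails.
\end{proof}

\section{Proofs of Propositions~\ref{prop:two} and~\ref{prop:example}}
\label{app:negative}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
If $\pi$ is constant, take a single atom with another label. Otherwise $\theta_y=\inf\{L_y(u):\pi(u)\ne y\}$ is finite for $y=1,2$. Let $S'\subset\RR^2$ be the closure of the projection of $S_L$ on the first two coordinates. It is convex and stable under adding nonnegative vectors. Every $u$ has $\pi(u)\ne1$ or $\pi(u)\ne2$, so $S'$ misses the open quadrant $\{r_1<\theta_1,\ r_2<\theta_2\}$.

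Let $s$ be the least number with $(\theta_1+s,\theta_2+s)\in S'$. Then $s\ge0$, and this point is on the boundary of $S'$. A supporting line gives $\eta\in\Sigma$, supported on $\{1,2\}$, with $\eta_1\theta_1+\eta_2\theta_2+s=H_L(\eta)$. For each $n$ there is $r^n\in S_L$ with $r^n_y=\theta_y+s+1/n$ for $y=1,2$. Then $\cD(\eta,r^n)=1/n$ and $\cC(\eta,r^n)=1$, while $1-\max_y\eta_y\le\frac12$. We conclude by \eqref{eq:realize}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:example}]
Fix $v$ with $\|v\|=\frac32\varepsilon$. Take the atoms $(0,1)$, $(v,2)$, $(v,3)$, $(-v,2)$, with masses $w=(\frac12-\delta,\frac14,\frac14,\delta)$. The ball around $0$ meets the balls around $v$ and $-v$, and the latter two are disjoint. So the best robust accuracy is $\max(\frac12-\delta,\frac14+\delta)=\frac12-\delta$.

Given $f$, let $q_i=\exp(-L_\varepsilon)$ at atom $i$. This is the infimum, over the ball of that atom, of the softmax probability of its label. The points $v/2$ and $-v/2$ impose
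\[
q_1+q_2+q_3\le1,\qquad q_1+q_4\le1 .
\]
Under these constraints, $\risk_L(f)=-\sum_iw_i\log q_i$ has the unique minimizer
\[
q^*=\Big(\frac12-\delta,\ \frac14+\frac\delta2,\ \frac14+\frac\delta2,\ \frac12+\delta\Big).
\]
It is approached by letting the softmax of $f$ tend to $p^+=(q_1^*,q_2^*,q_3^*,0,\dots,0)$ on $B_\varepsilon(v)$ and to $p^-=(q_1^*,q_4^*,0,\dots,0)$ elsewhere. Hence $q\to q^*$ along every minimizing sequence. Both constraints are tight at $q^*$, so the softmax of $f_n(\pm v/2)$ tends to $p^\pm$. For large $n$ the prediction is thus $1$ at $v/2$ and $2$ at $-v/2$, and the first three atoms are misclassified. The fourth is not, since $q_4^*>\frac12$.
\end{proof}

\section{Proof of Theorem~\ref{thm:transform}}
\label{app:transform}

We begin with a lemma.

\begin{lemma}
\label{lem:regular}
Let $L$ be regular, $\pi=\arg\max$, and let $\ell$ be the $0/1$ loss.
\begin{enumerate}
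\item[(a)] $r_i+r_j\ge2\tau$ for all $r\in S_L$ and $i\ne j$, and $G(\frac12,\frac12,0,\dots,0)=0$.
\item[(b)] $t_y(s)=0$ for $s<\tau$, and $t_y(s)=1$ for $s>\tau$.
\item[(c)] If $\eta_1=\max_y\eta_y$, $r\in S_L$ and $r_1\ge\tau$, then $\cD(\eta,r)\ge G(\eta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\sigma$ exchange the first two coordinates. Then
\[
L_1(u)+L_2(u)=L_1(u)+L_1(\sigma u)\ge2L_1\Big(\frac{u+\sigma u}2\Big)\ge2\tau,
\]
and the first claim follows by symmetry. Fix $u'$ with $L_1(u')<\tau$, so that $u_1'>u_2'$. If $u_1\le u_2$, the segment from $u$ to $u'$ meets the hyperplane $\{u_1=u_2\}$ at a point where $L_1\le L_1(u)$. So $\tau$ is the infimum of $L_1=L_2$ on this hyperplane. Hence $H_L(\frac12,\frac12,0,\dots,0)=\tau$. The vectors $\max(L(u),\tau\one)$, for $u$ in the hyperplane, give the second claim.

(b) If $\pi(u)\ne y$, then $u_y\le u_j$ for some $j\ne y$, so $L_y(u)\ge\tau$. If $s>\tau$, choose $j\ne y$ and $u$ with $u_y\le u_j$ and $L_y(u)<s$, and increase $u_j$ slightly. Then $\pi(u)\ne y$, and $L_y(u)<s$ by continuity.

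(c) This is clear if $r\ge\tau\one$. Otherwise $r_k<\tau$ for some $k\ne1$, and all other coordinates exceed $\tau$ by (a). Replace $r_1$ and $r_k$ by their average, which is at least $\tau$. The new vector lies in $S_L$, since $S_L$ is convex and symmetric. The value $\ip{\eta}{r}$ decreases by $\frac12(\eta_1-\eta_k)(r_1-r_k)\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transform}]
A finite infimum of linear functions on a polytope is continuous \citep[Theorem~10.2]{rock}. The function $G$ is a difference of two such functions, so it is continuous on $\Sigma$. Consequently
\begin{equation}
\label{eq:epi}
\operatorname{conv}\big\{(1-\max_y\eta_y,\ G(\eta)):\eta\in\Sigma\big\}+\RR_+^2
\end{equation}
is a closed convex set, and it is the epigraph of $\Psi_L$. So $\Psi_L$ is the supremum of its affine minorants $s\mapsto p-qs$ on $\RR_+$. By Lemma~\ref{lem:regular}(a), $\Psi_L$ vanishes on $[\frac12,\infty)$. Hence each minorant has $q\ge0$ and $q\ge2p$.

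\medskip
\textbf{The bound.}
It suffices to prove $p\,\risk(f)-q\,\risk^\star\le\Delta_L(f)$ for each minorant. This is trivial if $p\le0$. If $p>0$, apply Theorem~\ref{thm:local} with $\lambda=1/p$ and $\kappa=q/p$. We must check that
\[
p\,\cC(\eta,r)\le q\,(1-\max_y\eta_y)+\cD(\eta,r)\qquad(\eta\in\Sigma,\ r\in S_L).
\]
Relabel the classes so that $\eta_1$ is maximal. If $r_1<\tau$, then $\cC(\eta,r)\le1-\eta_1$ by Lemma~\ref{lem:regular}(b), and the inequality holds because $p\le q$. If $r_1\ge\tau$, Lemma~\ref{lem:regular}(c) gives $\cD(\eta,r)\ge G(\eta)\ge p-q(1-\eta_1)$, and the inequality holds because $\cC\le1$. This proves \eqref{eq:transform}.

\medskip
\textbf{Exactness.}
Since $\Psi_L$ is nonnegative and nonincreasing, \eqref{eq:transform} shows that the infimum is at least $b\,\Psi_L(a/b)$. By \eqref{eq:epi}, there are finitely many $\eta^i\in\Sigma$ and convex weights $\alpha_i$ with
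\[
\sum_i\alpha_i(1-\max_y\eta^i_y)\le\frac ab,\qquad\sum_i\alpha_iG(\eta^i)\le\Psi_L\Big(\frac ab\Big).
\]
For $\xi>0$, choose $r^i\in S_L$ with all coordinates larger than $\tau$ and $\cD(\eta^i,r^i)\le G(\eta^i)+\xi$. Then $\cC(\eta^i,r^i)=1$. Place the flowers $\PP_{\eta^i}$ far apart, with total masses $b\alpha_i$, and use on each the function of \eqref{eq:realize}. Add an isolated atom of mass $1-b$, on whose ball $f$ is a constant with loss within $\xi$ of optimal. Then $\risk^\star\le a$, $\risk(f)\ge b$ and $\Delta_L(f)\le b\,\Psi_L(a/b)+\xi$.

\medskip
\textbf{The factor.}
The minimum that defines $1/\kappa_L$ is attained by continuity. It is at most $\frac12$ by Lemma~\ref{lem:regular}(a), and positive because $G(\be_y)\ge\tau-\inf L_1>0$. By \eqref{eq:epi}, it is the smallest zero of $\Psi_L$. If a minimizing sequence has $\risk(f_n)\ge b>0$ infinitely often, then $\Psi_L(\risk^\star/b)=0$ by \eqref{eq:transform}, so $b\le\kappa_L\risk^\star$. Conversely, let $\eta$ attain the minimum. There are $r^n\in S_L$ with all coordinates larger than $\tau$ and $\cD(\eta,r^n)\to0$. Since $\cC(\eta,r^n)=1$, condition (ii) of Theorem~\ref{thm:local} fails for every $\kappa<\kappa_L$.
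\end{proof}

\section{Proofs of Corollaries~\ref{cor:ce} and~\ref{cor:others}}
\label{app:coros}

\begin{proof}[Proof of Corollary~\ref{cor:ce}]
The cross-entropy is regular with $\tau=\log2$, and $H_L$ is the Shannon entropy on $\Sigma$. Let $r\in S_L$ with $r\ge\tau\one$, and put $q_y=\exp(-r_y)$. Then $\sum_yq_y\le1$ and $q_1\le\frac12$. If $\eta_1=1-s\ge\frac12$, the log-sum inequality gives
\[
\cD(\eta,r)=\sum_y\eta_y\log\frac{\eta_y}{q_y}\ge\kl(1-s\,\|\,q_1)\ge\kl(s\,\|\,\tfrac12).
\]
Equality is approached for $\eta=(1-s,s,0,\dots,0)$ and $q\to(\frac12,\frac12,0,\dots,0)$. The function $\kl(\min(s,\frac12)\|\frac12)$ is convex and nonincreasing, so it equals $\Psi_L$.

Suppose that $D=\risk(f)-2\risk^\star>0$, and write $\Delta=\Delta_L(f)$. Pinsker's inequality $\kl(s\|\frac12)\ge\frac12(1-2s)^2$ and \eqref{eq:transform} give $D^2\le2\Delta(D+2\risk^\star)$. Hence $D\le\Delta+\sqrt{\Delta^2+4\risk^\star\Delta}\le2\Delta+2\sqrt{\risk^\star\Delta}$.
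\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:others}]
(a) Here $\tau=\phi(0)$ and $\tau\one\in S_L$. So $G(\eta)=\phi(0)-H_L(\eta)=\psi(|\eta_1-\eta_2|)$. The function $\psi$ is convex and even, which gives the claim.

For (b) and (c), let $\eta_1$ be maximal. We claim that $G(\eta)=0$ if and only if some sequence satisfies $\ip{\eta}{L(u^n)}\to H_L(\eta)$ and $\liminf_nL_1(u^n)\ge\tau$. Necessity holds because $r\ge\max(L(u),\tau\one)$ implies
\[
\cD(\eta,r)\ge\ip{\eta}{L(u)}-H_L(\eta)+\eta_1\big(\tau-L_1(u)\big)_+ .
\]
For sufficiency, apply Lemma~\ref{lem:regular}(c) to $L(u^n)+(\tau-L_1(u^n))_+\be_1$.

(b) We must show that $G(\eta)>0$ when $\eta_1>\frac12$. For the squared loss, $\tau=\frac12$, every sequence that minimizes $\ip{\eta}{L(\cdot)}$ tends to $\eta$, and $L_1(\eta)\le2(1-\eta_1)^2<\frac12$. For the hinge loss, $\tau=1$ and $G(\eta)\ge1-\ip{\eta}{L(\be_1)}=2\eta_1-1>0$.

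(c) We have $L_y=p_y^{-\alpha}$, where $p$ is the softmax of $u$. This is the exponential of a convex function of $u$, and the loss is regular with $\tau=2^\alpha$. Put $\beta=1/(1+\alpha)$. The lower semicontinuous function $p\mapsto\sum_{y:\eta_y>0}\eta_yp_y^{-\alpha}$ has a unique minimizer on $\Sigma$, proportional to $(\eta_y^\beta)_y$, and minimizing sequences converge to it. So $G(\eta)=0$ if and only if $\eta_1^\beta\le\sum_{j\ne1}\eta_j^\beta$. Given $\eta_1=1-s$, the largest value of the right-hand side is $(K-1)^{1-\beta}s^\beta$, attained when the other coordinates are equal. The least admissible $s$ therefore solves $1-s=(K-1)^\alpha s$.
\end{proof}

\section{Proof of Theorem~\ref{thm:price}}
\label{app:price}

\begin{proof}
(a) Let $\xi>0$. Choose a finite set $Z$ of probability vectors on $\cA$ and a measurable map $Q$ with values in $Z$ such that $\bar\ell(Q(p))\le\bar\ell(p)+\xi\one$ for all $p$. Give each $(x,y)$ the type
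\[
\big(y,\ Q(f(B_\varepsilon(x)))\big)\in\YY\times2^Z .
\]
The type is universally measurable, since $\{x:z\in Q(f(B_\varepsilon(x)))\}$ is a projection of a Borel set for each $z$. The types that occur, weighted by their probabilities, form a finite game. In this game the identity map of $Z$ shows that $\val(\bar\ell)\le\risk_{\bar\ell}(f)+\xi$. Let $g:Z\to\cA$ attain $\val(\ell)$, and put $\pi=g\circ Q$. Then
\[
\risk_\ell(\pi\circ f)=\val(\ell)\le\rho(\ell)\big(\risk_{\bar\ell}(f)+\xi\big).
\]
Since $\risk_{\bar\ell}^\star\le\risk_\ell^\star$, the claim follows as $\xi\to0$.

\medskip
(b) Let $\Gamma$ be the polytope of nonnegative arrays $(\gamma_{vz})_{v\in V,\,z\in N_v}$ with $\sum_z\gamma_{vz}=w_v$ for all $v$. For $\gamma\in\Gamma$, put $\mu^z(\gamma)=\sum_{v:z\in N_v}\gamma_{vz}\be_{y_v}$. The objective of the game is continuous and nondecreasing in the vectors $L(g(z))$, so these may range over $\overline{S_L}$. Thus
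\begin{equation}
\label{eq:dual}
\val(L)=\inf_{(r^z)\in(\overline{S_L})^Z}\ \max_{\gamma\in\Gamma}\ \sum_z\ip{\mu^z(\gamma)}{r^z}=\max_{\gamma\in\Gamma}\ \sum_zH_L(\mu^z(\gamma)).
\end{equation}
The second equality is the minimax theorem for a bilinear function on two convex sets, one of which is compact \citep{sion}. The maximum is attained by upper semicontinuity. Fix a maximizer $\gamma$ and write $\mu^z=\mu^z(\gamma)$.

For each $z\in Z$, build a flower with one atom for each $v$ such that $z\in N_v$. Give this atom the label $y_v$ and the mass $\gamma_{vz}$, and call its ball $B_{vz}$. Let $\PP$ be the sum of these flowers, placed far apart. Then
\[
\risk_L^\star=\sum_zH_L(\mu^z)=\val(L),\qquad\risk_\ell^\star=\sum_zH_\ell(\mu^z)\le\val(\bar\ell).
\]
The last inequality is \eqref{eq:dual} for $\bar\ell$, together with $H_{\bar\ell}=H_\ell$.

Given $g:Z\to\UU$, define $f_g$ as follows. On the balls of flower $z$ it equals $g(z)$, except at $|N_v|$ private points of each ball $B_{vz}$, where it takes the values $g(z')$, $z'\in N_v$. Outside all balls it is constant. Then $f_g$ is measurable and $f_g(B_{vz})=g(N_v)$. Since $\sum_z\gamma_{vz}=w_v$, for every link $\pi$ we get
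\[
\risk_L(f_g)=\sum_vw_v\max_{z\in N_v}L_{y_v}(g(z)),\qquad
\risk_\ell(\pi\circ f_g)=\sum_vw_v\max_{z\in N_v}\ell_{y_v}(\pi(g(z)))\ge\val(\ell).
\]
Take $f_n=f_{g_n}$, where $(g_n)$ approaches $\val(L)$. This sequence is minimizing, which proves (b).

Finally, if $1\le\kappa<\rho(\ell)$, some game has $\val(\ell)>\kappa\val(\bar\ell)$. Part (b) then excludes the factor $\kappa$ for every convex loss, while part (a) attains the factor $\rho(\ell)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:zeroone}}
\label{app:zeroone}

\begin{proof}
(a) Take $V=\YY$ with $y_v=v$ and $w_v=1/K$. Let $Z$ be the set of pairs of labels, and $N_v$ the set of pairs that contain $v$. Any two attack sets meet, so $\val(\ell)=1-1/K$. Predicting uniformly within each pair gives $\val(\bar\ell)\le\frac12$. Now apply Theorem~\ref{thm:price}(b).

(b) Let $M_y(u)=u_y-\max_{j\ne y}u_j$. For a given $(x,y)$, put $m=\inf_{x'\in B_\varepsilon(x)}M_y(f(x'))$, so that $L_\varepsilon(x,y,f)=(1-m)_+$. Adding $b\be_k$, with $b\ge0$, raises $M_y$ by $b$ if $k=y$ and lowers it by at most $b$ otherwise. So the adversarial $0/1$ loss of $f+b\be_k$ at $(x,y)$ is at most
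\[
\one_{k=y,\ b\le-m}+\one_{k\ne y,\ b\ge m}.
\]
Draw $k\in\YY$ and $b\in[0,1]$ uniformly and independently. If $m\ge0$, the mean of this expression is $(1-\frac1K)(1-m)_+$. If $m<0$, it is at most $1-\frac1K+\frac{|m|}K\le(1-\frac1K)(1-m)$. By Fubini's theorem,
\[
\inf_{k,b}\risk(f+b\be_k)\le\Big(1-\frac1K\Big)\risk_L(f).
\]
Since $L_y(\be_a)=2\cdot\one_{a\ne y}$, we have $\risk_L^\star\le2\risk^\star$. This proves (b).

(c) For $b\in[0,1]$, let $\pi_b(u)=j$ if $M_j(u)>b$, and let $\pi_b$ abstain if there is no such $j$. A wrong label forces $M_y(u)<-b$. Hence $\ell_\varepsilon(x,y,\pi_b\circ f)\le\frac12\one_{m\le b}+\frac12\one_{m<-b}$, and the mean of the right-hand side over $b$ is at most $\frac12(1-m)_+$. So $\inf_b\risk_\ell(\pi_b\circ f)\le\frac12\risk_L(f)$. Encode each label $a$ by $\be_a$ and abstention by $0$. Under this encoding $L=2\ell$, so $\risk_L^\star\le2\risk_\ell^\star$.
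\end{proof}

\section{Proof of Proposition~\ref{prop:hard}}
\label{app:hard}

\begin{proof}
By \citet{nt}, approximating vertex cover within a given factor reduces in polynomial time to the case of graphs $(V,E)$ whose minimum cover has size $\nu\ge n/2$, where $n=|V|$. Fix such a graph.

On $V\times\YY$, call $(v,i)$ and $(v',j)$ adjacent if $vv'\in E$ and $i\ne j$. Create one coordinate for each nonadjacent pair of distinct elements. It equals $2$ on one element of the pair, $-2$ on the other, and $0$ on all remaining elements. Give $(v,i)$ the label $i$. In the maximum norm, nonadjacent points are at distance $4$, so their unit balls are disjoint. Adjacent points are at distance at most $2$, so their midpoint lies in both balls. If $I_0$ is a maximum independent set of $(V,E)$, the balls around the points of $I_0\times\YY$ are pairwise disjoint. Hence $\risk^\star\le\nu/n$.

Run the algorithm to get $h$. Let $J$ be the set of $(v,i)$ such that $h$ predicts $i$ at the midpoint between $(v,i)$ and each of its neighbors. This set can be computed in polynomial time. It contains no adjacent pair, and $|J|\ge Kn(1-\risk(h))$. Let $I$ be the set of $v\in V$ that occur in $J$ with at least two labels. Then $I$ is independent in $(V,E)$, and $|J|\le n+(K-1)|I|$. We output the cover $V\setminus I$.

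If $\nu\ge(\frac12+\frac\delta8)n$, its size is at most $n\le2\nu/(1+\delta/4)$. Otherwise
\[
\risk(h)\le\Big(2-\frac2K-\delta\Big)\Big(\frac12+\frac\delta8\Big)\le1-\frac1K-\frac\delta4 .
\]
Then $|J|\ge n+Kn\delta/4$ and $|I|\ge\delta n/4$. So the cover has size at most $(1-\frac\delta4)n\le(2-\frac\delta2)\nu$.
\end{proof}

\section{About Restricted Classes}
\label{app:class}

For the cross-entropy, the merging rule of Appendix~\ref{app:local} can be replaced by a mixture, as in the theory of log-optimal portfolios \citep{bell}. Let $\cH$ be a convex set of measurable maps $p:\XX\to\Sigma$ with positive coordinates. Write $L_y(p)=-\log p_y$ and $\bar\ell_y(p)=1-p_y$, and set
\[
\Delta_\cH(p)=\risk_L(p)-\inf_{p'\in\cH}\risk_L(p'),\qquad\risk_\cH^\star=\inf_{p'\in\cH}\risk_{\bar\ell}(p').
\]
Thus $\risk_\cH^\star$ is the best adversarial risk of a member of $\cH$ used as a randomized classifier.

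\begin{prop}
If $p\in\cH$ has $\risk_L(p)<\infty$ and $\risk(p)>2\risk_\cH^\star$, then $\risk(p)\kl\big(\risk_\cH^\star/\risk(p)\,\|\,\frac12\big)\le\Delta_\cH(p)$.
\end{prop}

\begin{proof}
Let $p'\in\cH$ and $t\in[0,1)$. For a given $(x,y)$, let $q$ and $q'$ be the infima of $p_y$ and $p'_y$ over $B_\varepsilon(x)$, and let $I\in\{0,1\}$ be the adversarial $0/1$ loss of $\arg\max p$. Almost surely $q>0$, and $1/q\ge1+I$. Compare $p$ with $(1-t)p+tp'\in\cH$, and use the concavity of the logarithm in $q'\in[0,1]$:
\[
\Delta_\cH(p)\ge\EE\log\Big(1-t+\frac{tq'}q\Big)\ge\EE\log\big(1-t+tq'(1+I)\big)\ge\EE\big[(1-q')\log(1-t)+q'I\log(1+t)\big].
\]
With $a=\EE[1-q']=\risk_{\bar\ell}(p')$, we have $\EE[q'I]\ge\risk(p)-a$. Hence
\[
\Delta_\cH(p)\ge a\log(1-t)+(\risk(p)-a)\log(1+t).
\]
Let $a\to\risk_\cH^\star$, and then $t\to1-2\risk_\cH^\star/\risk(p)$.
\end{proof}

\end{document}
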